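\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\rE}{\mathrm E}
\newcommand{\rP}{\mathrm P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}

\title{Authorship Attribution Using Turing's Estimator:\\ Lower Bounds and Matching Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider deciding whether a corpus of $n_1$ words and a testing set of $n_2\le n_1$ words, both modeled as random samples, have the same author. Chang, Grabchak, and Zhang do this by comparing confidence intervals (CIs) built from Turing's estimators with so-called detecting points. We study how far this method can be improved by changing the CIs, the number of points, and the decision rule. For a vocabulary of $k$ words and authors at a small $L^1$ distance $\eps$, let $m=\min\{k,\max\{n_2,n_1^{1/3}\}\}$. We construct consistent tests of this type when $n_2\eps^2\sqrt m/k\to\infty$. When this quantity tends to zero and $m\le k^{1-\delta}$ for a fixed $\delta>0$, we prove that no such test asymptotically beats guessing, even if the occupancy probabilities of the corpus are known exactly. Unrestricted tests obey the same formula with $m=\min\{k,n_1\}$. Thus, in the worst case, the method can be made rate-optimal for samples of equal size, but it uses a very large corpus as if its size were $n_1^{1/3}$. We prove analogous matching bounds for changes to the rare words of a discrete Pareto distribution with parameter $\alpha\in(0,1)$.

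\medskip
\noindent\textbf{Keywords:} Turing's estimator, authorship attribution, detecting points, closeness testing, minimax lower bounds
\end{abstract}

\section{Introduction}

Turing's estimator of order $r$ predicts how often an author will use the words that occur exactly $r$ times in a corpus of that author's writing. This suggests a way to examine a disputed text. \cite{CGZ} compute the fraction of the text made up of such words, call it the $r$th detecting point, and plot it against a confidence interval (CI) built from Turing's estimator. They do this for a range of values of $r$, and then again with the two samples exchanged. Points that fall outside of the CIs count against common authorship.

There are many ways in which one might try to strengthen this method. One could use shorter CIs, include more values of $r$, or replace visual inspection by an optimal decision rule. One could also collect a larger corpus, which is often easy even when the disputed text is short. To our knowledge, it is not known what these changes can achieve.

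We pursue three goals. First, we prove a lower bound that applies to all such refinements at once. For a vocabulary of $k$ words and a small fixed distance between the authors, it shows that, in the worst case, order $k^{2/3}$ words of disputed text are needed for every corpus size from $k^{2/3}$ to $k^2$. An unrestricted test needs only order $k^{1/2}$ words once the corpus has size $k$. Second, we construct two tests from Turing's estimators and the detecting points, which together attain the lower bound. The bounds match in both sample sizes, the vocabulary size, and the distance, provided that the size of the text and the cube root of the size of the corpus are at most $k^{1-\delta}$. Third, we show that the loss is not confined to artificial distributions. We prove matching bounds, under a similar proviso, for changes to the rare words of a discrete Pareto distribution with $\alpha\in(0,1)$.

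We proceed as follows. Section~\ref{sec:lit} reviews related work. Section~\ref{sec:tests} defines the class of tests and introduces our two statistics. Section~\ref{sec:main} states the main results, and Section~\ref{sec:disc} discusses them. Appendix~\ref{sec:cond} gives general conditions under which two authors cannot be told apart, and Appendix~\ref{sec:proofs} contains the proofs.

\section{Literature Review}\label{sec:lit}

Turing's estimator appears in \cite{Good}, and conditions for its asymptotic normality at every order can be found in \cite{CG}. The counts behind the detecting points are also those used for held-out estimation in language modeling, see \cite{ChurchGale}. The attribution method that we study is from Section~6 of \cite{CGZ}. An earlier approach compares diversity indices of the two samples, see, e.g., \cite{GZZ}. Our lower bounds cover both approaches.

Deciding whether two samples come from the same discrete distribution is known as closeness testing. Its study on large alphabets goes back to \cite{Batu}. For equal sample sizes, \cite{Valiant} proved a lower bound of order $k^{2/3}$, and \cite{CDVV} found the optimal order, $\max\{k^{2/3}\eps^{-4/3},k^{1/2}\eps^{-2}\}$. The second term is needed even when one distribution is known \citep{Paninski}. The results closest to ours concern unequal sample sizes. \cite{BV} and \cite{DK} show that, for $n_1\ge n_2$, the boundary between possible and impossible testing is
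\begin{equation}\label{eq:unrestricted}
n_2\asymp \frac{k}{\eps^2\sqrt{\min\{k,n_1\}}}.
\end{equation}
Rates that depend on the underlying distribution are given in \cite{LCS}. The lower bounds in these papers apply to all tests, and so cannot detect a loss that is specific to one class. Other restricted classes have been studied, including tests that compress each observation separately \citep{ACT} and tests based on the accuracy of a classifier \citep{GHP}. We are not aware of earlier bounds for the class considered here.

Our proofs borrow several ideas. Hiding a change in rare words behind more frequent words is standard in closeness testing \citep{Batu,Valiant,CDVV}. Extracting fair coins from an integer-valued sum in order to smooth it is a device from local limit theory \citep{McDonald}. Our first statistic is closely related to the estimator of Kullback--Leibler divergence in \cite{ZG}. Our second is a collision statistic in which one sample is used to downweight frequent words, in the spirit of \cite{DK}. The new ingredient is the role of words with tied corpus counts, which determines both the upper and the lower bounds.

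\section{Tests Based on Detecting Points}\label{sec:tests}

Let $\cP=\{p_\ell\}$ and $\cQ=\{q_\ell\}$ be distributions on a countable vocabulary $\cA$. The corpus is a random sample of size $n_1$ from $\cP$, and the testing set is an independent random sample of size $n_2\le n_1$ from $\cQ$. The sample sizes are not random. Let $x_\ell$ and $y_\ell$ be the counts of word $\ell$ in the two samples, let $\hat p_\ell=x_\ell/n_1$, and define
\[
N_r=\sum_\ell 1_{[x_\ell=r]},\quad A_r=\sum_\ell y_\ell1_{[x_\ell=r]},\quad
N'_r=\sum_\ell 1_{[y_\ell=r]},\quad A'_r=\sum_\ell x_\ell1_{[y_\ell=r]}.
\]
Turing's estimator of the occupancy probability $\pi_r=\sum_\ell p_\ell1_{[x_\ell=r]}$ is $T_r=(r+1)N_{r+1}/n_1$, and the $r$th detecting point is $D_r=A_r/n_2$. Exchanging the samples gives $T'_r=(r+1)N'_{r+1}/n_2$ and $D'_r=A'_r/n_1$. We collect all of these in the summary
\[
\cS=(T_r,D_r,T'_r,D'_r)_{r\ge0}.
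\]

A \textbf{Turing-based test} is a possibly randomized test that depends on the data only through $\cS$. All CIs in \cite{CGZ}, whether asymptotic or derived from concentration inequalities, are functions of the occupancy counts. Hence, every rule for reading their plots is a Turing-based test. The same is true of every comparison of diversity indices computed from the occupancy counts.

Our lower bounds hold for a larger class. An \textbf{informed test} may depend on $\cS$, on the entire corpus, and on $\cP$. Such a test knows every $\pi_r$, so in effect it has CIs of width zero. The \textbf{risk} of a test is its largest probability of a type I error plus its largest probability of a type II error. Guessing has risk $1$.

We now introduce two statistics. Let $\psi_0=0$, let $\psi_r=\sum_{i=1}^r1/i$, and set
\[
z(x,y)=(x-y)(\psi_x-\psi_y)-1_{[x>0]}-1_{[y>0]}.
\]
When $n_1=n_2=n$, summing over words gives a weighted total of the gaps between Turing's estimators and the detecting points:
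\[
\sum_\ell z(x_\ell,y_\ell)=n\sum_r\psi_r\left[(T_r-D_r)+(T'_r-D'_r)\right].
\]
For general sample sizes, we average over subsamples. Draw two independent $\mathrm{Pois}(n_2/2)$ sizes, conditioned to be at most $n_2$. Take subsamples of these sizes, without replacement, from the corpus and from the testing set, and let $X_\ell$ and $Y_\ell$ be their counts. The \textbf{Harmonic statistic} is
\[
Z=\rE\Big[\sum_\ell z(X_\ell,Y_\ell)\,\Big|\,\text{both samples}\Big].
\]
Given the samples, $X_\ell$ and $Y_\ell$ are independent. Their laws depend only on $x_\ell$ and $y_\ell$, respectively, and their means are proportional to these counts. Thus $Z=\sum_\ell[f_1(x_\ell)+f_2(y_\ell)+y_\ell f_3(x_\ell)+x_\ell f_4(y_\ell)]$ for known functions $f_i$ that vanish at $0$. In particular, $Z$ is a function of $\cS$.

Next, for weights $w_\ell\in[0,1]$ that depend on the corpus, let
\begin{equation}\label{eq:U}
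U=\sum_\ell w_\ell\left[\frac{y_\ell(y_\ell-1)}{n_2(n_2-1)}-\frac{2\hat p_\ell y_\ell}{n_2}+\hat p_\ell^2\right].
\end{equation}
Call word $\ell$ \emph{tied} if $x_\ell\ge1$ and some other word has the same corpus count. The \textbf{Tie statistic} with parameter $b>0$ is \eqref{eq:U} with $w_\ell=1$ for tied words and $w_\ell=b/(b+\hat p_\ell)$ for all others. It, too, is a function of $\cS$. Indeed, with all weights equal to $1$, \eqref{eq:U} is determined by $\sum r(r-1)N'_r$, $\sum rA_r$, and $\sum r^2N_r$. A weight differs from $1$ only for a word that is alone in having its corpus count $r\ge1$, and for that word $y_\ell=A_r$.

\section{Main Results}\label{sec:main}

All limits are taken along sequences of problems in which $n_1\ge n_2\to\infty$. The distance $\eps\in(0,1/16]$ may vary along the sequence. Tests may depend on the parameters of the problem.

\subsection*{Arbitrary Distributions on a Finite Vocabulary}

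Let $\cA=\{1,\dots,k\}$ with $k\to\infty$. We test $\cP=\cQ$ against $\sum_\ell|p_\ell-q_\ell|\ge\eps$, with no other assumptions on the distributions.

\begin{theorem}\label{thm:finite}
Let
\[
m=\min\big\{k,\max\{n_2,n_1^{1/3}\}\big\}\quad\text{and}\quad\kappa=\frac{n_2\eps^2\sqrt m}{k}.
\]
1. If $\kappa\to\infty$, then there are Turing-based tests whose risk tends to $0$.\\
2. If $\kappa\to0$ and $m\le k^{1-\delta}$ for a fixed $\delta>0$, then every informed test has risk at least $1-o(1)$.
\end{theorem}

The first part uses the Harmonic statistic when $n_1\le n_2^3$ and the Tie statistic otherwise. Comparison with \eqref{eq:unrestricted} shows that Turing-based tests attain the unrestricted rate when $n_1=n_2$. On the other hand, increasing $n_1$ from $n_2$ to $n_2^3$ leaves $\kappa$ unchanged. Table~\ref{tab} shows the consequences for fixed $\eps$.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
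\toprule
Size of the corpus & Turing-based tests & Unrestricted tests\\
\midrule
$k^{2/3}\ll n_1\le k$ & $k^{2/3}$ & $kn_1^{-1/2}$\\
$k\le n_1\le k^2$ & $k^{2/3}$ & $k^{1/2}$\\
$k^2\le n_1\le k^{3-\delta}$ & $kn_1^{-1/6}$ & $k^{1/2}$\\
$n_1\ge k^3$ & $k^{1/2}$ & $k^{1/2}$\\
\bottomrule
\end{tabular}
\caption{The critical order of $n_2$ for fixed $\eps$. The last column, and the lower bound in the last row, are from \eqref{eq:unrestricted}.}\label{tab}
\end{table}

The cube root has a simple source. A change among rare words shows up as an excess of repeated words in the testing set. The summary reports the total number of repetitions, but this total includes noise from frequent words. Their contribution can be subtracted when they are not tied, and the noise that remains is governed by
\[
\Gamma=\sum_{\ell\text{ tied}}\hat p_\ell^2.
\]
There can be about $1/a$ words with probability $a$, and their corpus counts spread over about $\sqrt{n_1a}$ values. Hence, most of them are tied as long as $a$ is smaller than $n_1^{-1/3}$. Lemma~\ref{lem:ties} shows that $\rE\Gamma\le2n_1^{-1/3}$ for every $\cP$. The main work in the lower bound is to show that no other use of $\cS$, including arithmetic on the exact integers $A'_r$, can remove this noise.

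\subsection*{Discrete Pareto Distribution}

Fix $\alpha\in(0,1)$ and let $p_\ell=\ell^{-\alpha}-(\ell+1)^{-\alpha}$ for $\ell=1,2,\dots$. We ask how far down the list of words a change of author can be detected. Let $\cL=\{K+1,\dots,2K\}$ with $K\to\infty$. We test $\cQ=\cP$ against the alternatives with
\[
q_\ell=p_\ell\ \text{ for }\ell\notin\cL\quad\text{and}\quad\sum_{\ell\in\cL}|q_\ell-p_\ell|\ge\eps\cP(\cL).
\]

\begin{theorem}\label{thm:pareto}
Assume that $n_2\le K^{1+\alpha}$, and let
\[
m=\min\big\{K,\max\{n_2^{1/(1+\alpha)},n_1^{1/(2+\alpha)}\}\big\}\quad\text{and}\quad
\kappa=\frac{n_2\eps^2m^{\alpha+1/2}}{K^{2\alpha+1}}.
\]
1. If $\kappa\to\infty$, then there are Turing-based tests whose risk tends to $0$.\\
2. If $\kappa\to0$ and $m\le K^{1-\delta}$ for a fixed $\delta>0$, then every informed test has risk at least $1-o(1)$.\\
3. If $n_1\eps^2/K^{1+\alpha}\to\infty$ and $n_2\eps^2/K^{\alpha+1/2}\to\infty$, then there are tests that depend only on the joint counts $\sum_\ell1_{[x_\ell=r,\,y_\ell=j]}$, $r+j\ge1$, and whose risk tends to $0$.
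\end{theorem}

The assumption $n_2\le K^{1+\alpha}$ says that the words in $\cL$ are rare in the testing set. The third part shows that the loss is due to the summary $\cS$ and not simply to discarding the labels of the words.

For example, take $\alpha=0.5$, one of the values simulated in \cite{CGZ}, and fix $\eps$. For Turing-based tests, the critical order of $n_2$ is $K^{6/5}$ whenever $K^{6/5}\ll n_1\le K^2$. With the joint counts, $n_2\gg K$ is enough as soon as $n_1\gg K^{3/2}$.

\section{Discussion}\label{sec:disc}

We have studied the limits of attributing authorship from Turing's estimators and detecting points. For samples of equal size, these quantities contain enough information for a test with the minimax rate, which is obtained by adding the gaps in both directions with harmonic weights. For a short text and a large corpus, they can lose a polynomial factor. Better CIs cannot repair this, since the lower bounds allow the occupancy probabilities of the corpus to be known. What does repair it is recording which corpus frequencies the repeated words of the text have, as the joint counts do.

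Our results are asymptotic and assume that words are sampled independently. We have not examined the finite-sample performance of the two statistics. We also leave a gap near the end of the range in Theorem~\ref{thm:finite}. When $m=k^{1-o(1)}$, its second part does not apply, and \eqref{eq:unrestricted} shows only that the first part is sharp up to a factor of $k^{o(1)}$. Our lower bound in Theorem~\ref{thm:pareto} likewise does not cover $m=K^{1-o(1)}$, and we do not treat $\alpha\ge1$.

\appendix

\section{Conditions For Indistinguishability}\label{sec:cond}

Both lower bounds follow from one result. It involves a set $\cL$ of rare words, whose probabilities are changed, and a set $\cH$ of more frequent words, which hides the change. From here on, $c$ and $C$ denote positive constants that do not vary along the sequence but may change from line to line, and $\TV$ denotes total variation distance.

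\begin{prop}\label{prop:lower}
Fix $\eta>0$ and an integer $J\ge1$. Let $0<\eps\le1/8$, and let $\cL$ and $\cH$ be disjoint sets of words with sizes $K\to\infty$ and $H\le K$. Suppose that there are numbers $a,b,h>0$ and an integer $\Lambda\ge1$ for which the following hold.
\begin{enumerate}
\item[(C1)] We have $b/4\le p_\ell\le b$ on $\cL$ and $p_\ell\asymp a$ uniformly on $\cH$. Further, $\cP(\cL)\le1/2$, $\cP(\cH)\to0$, $n_2a=O(1)$, and $Kb^2\le K^{-\eta}Ha^2$.
\item[(C2)] We have $\Lambda\asymp n_1a$, $\Lambda^{1/J}\le K^{\eta/8}$, and $h\to\infty$. With $\cD=\{0\}\cup\{\lfloor\Lambda^{i/J}\rfloor:0\le i\le J\}$, there is a set of integers $\cR\subset[\Lambda,2\Lambda]$ such that $h|\cR|\asymp H$ and
\[
\sum_{\ell\in\cH}e^{-n_1p_\ell}\frac{(n_1p_\ell)^r}{r!}\ge h\quad\text{for all }r\in\cR+\cD.
\]
\item[(C3)] If $L$ is the number of distinct values among $\{x_\ell:\ell\in\cL\}$, then
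\[
\frac{n_2\eps^2Kb^2}{a\sqrt H}\to0\quad\text{and}\quad(n_2\eps^2b)^2\,\rE L\to0.
\]
\end{enumerate}
Then there is a random distribution $\cQ$, independent of the corpus and equal to $\cP$ outside of $\cL$, with the following properties.\\
1. With probability tending to $1$, $\sum_\ell|q_\ell-p_\ell|\ge\eps\cP(\cL)$.\\
2. The joint law of the corpus and $\cS$, averaged over $\cQ$, is at total variation distance $o(1)$ from their joint law when $\cQ=\cP$.
\end{prop}

The distribution $\cP$ here is not random. Hence, the two properties imply that every informed test has risk at least $1-o(1)$ against the alternatives described in the first.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:lower}}

Write $\mu=n_2b$ and $\nu=n_2a$. By (C1) and $H\le K$, we have $b/a\le K^{-\eta/2}$. It follows that
\begin{equation}\label{eq:scales}
\mu\le\nu=O(1),\qquad\mu=O(K^{-\eta/2}),\qquad K\mu^j\le K^{-\eta}H\nu^j\quad(j\ge2).
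\end{equation}
Fix an integer $j_0\ge2$ with $K\mu^{j_0+1}\to0$. We use two standard bounds. The first is $\TV(\mathrm{Bin}(n,p),\mathrm{Pois}(np))\le p$ \citep{BH}. The second is $\TV(\mathrm{Pois}(u),\mathrm{Pois}(v))\le|u-v|/\sqrt v$, which follows from Pinsker's inequality.

\medskip\noindent\emph{Step 1: The alternative.}
Let $\zeta=16\eps^2b$, let $\theta_\ell=p_\ell/\zeta$ for $\ell\in\cL$, and let $\Theta=\sum_{\cL}\theta_\ell$. Then
\[
1\le(64\eps^2)^{-1}\le\theta_\ell\le(16\eps^2)^{-1}.
\]
Take independent gamma variables $g_\ell$ with shapes $\theta_\ell$ and scale $1$, let $g$ be their sum, and set $q_\ell=\cP(\cL)g_\ell/g$ on $\cL$. The second and fourth central moments of $g_\ell$ are $\theta_\ell$ and $3\theta_\ell^2+6\theta_\ell\le9\theta_\ell^2$. Thus H\"older's inequality gives $\rE|g_\ell-\theta_\ell|\ge\sqrt{\theta_\ell}/3\ge4\eps\theta_\ell/3$. By the triangle and Chebyshev inequalities,
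\[
\frac{\sum_\ell|q_\ell-p_\ell|}{\cP(\cL)}\ge\frac{\sum_{\cL}|g_\ell-\theta_\ell|-|g-\Theta|}{\Theta}\ge\frac{4\eps}3-O_p(\Theta^{-1/2}).
\]
Since $\eps^2\Theta\ge K/64\to\infty$, the first property holds.

\medskip\noindent\emph{Step 2: Reductions.}
For a set of words $\mathcal B$, let $\cT(\mathcal B)$ consist of
\[
A_r(\mathcal B)=\sum_{\ell\in\mathcal B}y_\ell1_{[x_\ell=r]}\quad(r\ge0)\qquad\text{and}\qquad
G_j(\mathcal B)=\sum_{\ell\in\mathcal B}1_{[y_\ell\ge j]}\,(1,x_\ell)\in\mathbb Z^2\quad(j\ge2).
\]
This is additive over disjoint sets, and $\cT(\cA)$ and the corpus determine $\cS$. To see the latter, define $G_1$ by the same formula and note that $\sum_{j\ge1}G_j(\cA)=\sum_rA_r\,(1,r)$. Further, $(N'_j,A'_j)=G_j(\cA)-G_{j+1}(\cA)$ for $j\ge1$, and $A'_0=n_1-\sum_{j\ge1}A'_j$.

Given the testing counts on $\cH\cup\cL$, the remaining testing counts are multinomial. Their law is the same under both hypotheses and depends only on $\sum_rA_r(\cH\cup\cL)$. It therefore suffices to compare the two laws of $\cT(\cH)+\cT(\cL)$, jointly with the corpus.

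Under both hypotheses, the number $n_{\cL}$ of testing observations in $\cL$ is $\mathrm{Bin}(n_2,\cP(\cL))$. Given these observations, the number in $\cH$ is binomial with parameters $n_2-n_{\cL}$ and $\cP(\cH)/(1-\cP(\cL))$. By the two standard bounds, the expected distance of this law from $\mathrm{Pois}(n_2\cP(\cH))$ is at most $2\cP(\cH)+\sqrt{\cP(\cH)}\to0$. Thus we may assume that the $y_\ell$, $\ell\in\cH$, are independent $\mathrm{Pois}(n_2p_\ell)$ variables, independent of the corpus and of the observations in $\cL$.

\medskip\noindent\emph{Step 3: Coupling the rare words.}
Condition on the corpus, and divide $\cL$ into $L$ classes according to the value of $x_\ell$. For a class $\mathcal C$, write $\Theta_{\mathcal C}=\cP(\mathcal C)/\zeta$ and $\bar p_{\mathcal C}=\cP(\mathcal C)/\cP(\cL)$.

Under the averaged alternative, the observations in $\cL$ follow a P\'olya urn with initial weights $\theta_\ell$. Their classes follow a P\'olya urn with initial weights $\Theta_{\mathcal C}$. Given the sequence of classes, the words within different classes follow independent P\'olya urns.

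We first compare the sequences of classes. If $M_{\mathcal C}$ of the first $i$ observations fall in $\mathcal C$, then the next one does so with probability $(\Theta_{\mathcal C}+M_{\mathcal C})/(\Theta+i)$. Under the null, this probability is $\bar p_{\mathcal C}$. In the urn, $M_{\mathcal C}$ has mean $i\bar p_{\mathcal C}$ and variance $i\bar p_{\mathcal C}(1-\bar p_{\mathcal C})(\Theta+i)/(\Theta+1)$. Hence, the expected chi-squared divergence between the two predictive laws is
\[
\rE\sum_{\mathcal C}\frac{(M_{\mathcal C}-i\bar p_{\mathcal C})^2}{\bar p_{\mathcal C}(\Theta+i)^2}\le\frac{iL}{\Theta^2}.
\]
By the chain rule, the Kullback--Leibler divergence between the sequences of classes is at most $L\,\rE[n_{\cL}(n_{\cL}-1)]/(2\Theta^2)\le L(n_2\zeta)^2/2$. Its expectation tends to $0$ by (C3). At a cost of $o(1)$ in total variation, we may therefore use one sequence of classes, drawn from the null, under both hypotheses. Then $A_r(\cL)$ is the same under both for every $r$.

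Next, we couple the words. Suppose that class $\mathcal C$ has $n_{\mathcal C}$ observations. Under the null, they are independent with probabilities $p_\ell/\cP(\mathcal C)$. To generate the urn, let observation $i+1$ be \emph{fresh} with probability $\Theta_{\mathcal C}/(\Theta_{\mathcal C}+i)$, independently of everything else. A fresh observation equals its null counterpart, and any other copies a uniformly chosen earlier observation of this urn. Write $y_\ell$ and $y_\ell^*$ for the counts under the null and the alternative. We claim that, for each fixed $j\ge2$ and all $\ell\in\cL$,
\begin{equation}\label{eq:couple}
\rP\big(1_{[y_\ell\ge j]}\ne1_{[y_\ell^*\ge j]}\,\big|\,\text{corpus}\big)\le C\eps^2\mu^j.
\end{equation}

If the indicators differ, then some $j$ observations, not all fresh, all equal $\ell$ in one of the two samples. Fix $j$ observations in the class $\mathcal C$ of $\ell$, and let $\xi=(p_\ell/\cP(\mathcal C))^j$. They fail to be all fresh with probability at most $jn_{\mathcal C}/\Theta_{\mathcal C}$. Thus, for the null sample, the event in question has probability at most $\xi jn_{\mathcal C}/\Theta_{\mathcal C}$. In the urn, they all equal $\ell$ with probability
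\[
\prod_{i=0}^{j-1}\frac{\theta_\ell+i}{\Theta_{\mathcal C}+i}\le\xi\Big(1+\frac{j!}{\theta_\ell}\Big),
\]
while they are all fresh and equal to $\ell$ with probability at least $\xi(1-jn_{\mathcal C}/\Theta_{\mathcal C})$. Since $n_{\mathcal C}$ is $\mathrm{Bin}(n_2,\cP(\mathcal C))$, the left side of \eqref{eq:couple} is at most
\[
\xi\,\rE\left[\binom{n_{\mathcal C}}j\Big(\frac{j!}{\theta_\ell}+\frac{2jn_{\mathcal C}}{\Theta_{\mathcal C}}\Big)\right]
\le\frac{\mu^j}{j!}\left(\frac{j!}{\theta_\ell}+2j\,\frac{j+n_2\cP(\mathcal C)}{\Theta_{\mathcal C}}\right).
\]
Now $1/\Theta_{\mathcal C}\le1/\theta_\ell\le64\eps^2$ and $n_2\cP(\mathcal C)/\Theta_{\mathcal C}=16\eps^2\mu$, which proves \eqref{eq:couple}.

Let $(u_j,v_j)$ be the difference between the two values of $G_j(\cL)$. Since $\rE x_\ell\le n_1b\le C\Lambda$ on $\cL$, \eqref{eq:couple} gives
\begin{equation}\label{eq:shift}
\rE\big[|u_j|+|v_j|/\Lambda\big]\le C\eps^2K\mu^j\quad\text{and}\quad\rP\big((u_j,v_j)\ne0\big)\le CK\mu^j.
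\end{equation}
Moreover, $\rP(y_\ell>j_0)\le\mu^{j_0+1}$. By \eqref{eq:couple} with $j=j_0+1$, with probability tending to $1$ no word of $\cL$ has a count above $j_0$ in either sample. It remains to show that $\cT(\cH)$ hides the shifts $(u_j,v_j)$ for $2\le j\le j_0$.

\medskip\noindent\emph{Step 4: Fair coins from tied words.}
Call $r\in\cR$ \emph{good} if, for every $d\in\cD$, at least $h/2$ words of $\cH$ have corpus count $r+d$. The corpus counts on $\cH$ are within total variation distance $\cP(\cH)$ of independent Poisson variables. For those, (C2) and Chebyshev's inequality show that a given $r$ fails to be good with probability at most $4|\cD|/h\to0$. By Markov's inequality, at least half of $\cR$ is good with probability tending to $1$.

Fix such a corpus. For each integer of the form $r+d$, with $r$ good and $d\in\cD$, choose $\lfloor h/4\rfloor$ disjoint ordered pairs of words of $\cH$ with that corpus count. Let $r_i$ be the corpus count of the words in pair $i$.

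For $2\le j\le j_0$, the testing counts of a pair take each of the values $(j,0)$ and $(j-1,1)$ with probability at least $\rho_j/2$, where $\rho_j=c\nu^j$. All of these values are distinct. We can thus generate the pairs independently as follows. With probability $\rho_j$, a pair is declared a \emph{$j$-coin}, and a fair toss chooses between $(j,0)$ and $(j-1,1)$. With the remaining probability, its counts are drawn from the residual distribution.

Because the two words are tied, a toss does not affect any $A_r(\cH)$. Among $G_2(\cH),G_3(\cH),\dots$, the toss of a $j$-coin affects only $G_j(\cH)$, to which it adds either $(1,r_i)$ or $0$. Condition on everything in $\cH$ except the tosses. Then $G_2(\cH),\dots,G_{j_0}(\cH)$ are independent, and the rest of $\cT(\cH)$ is fixed. Let $f_j$ be the conditional probability mass function of $G_j(\cH)$.

\begin{lemma}\label{lem:smooth}
Let $2\le j\le j_0$ and assume that $B=H\nu^j\ge K^{\eta/2}$. For $(u,v)\in\mathbb Z^2$, let $f_j^{u,v}$ be the translate of $f_j$ by $(u,v)$, and let $z=(|u|+|v|/\Lambda)/\sqrt B$. For any corpus as above,
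\[
\rE\big[\TV(f_j,f_j^{u,v})\,\big|\,\text{corpus}\big]\le Cz^{2/3}.
\]
\end{lemma}

\begin{proof}
All expectations are conditional on the corpus. Let $\|\cdot\|$ denote distance to $2\pi\mathbb Z$. For $s,t\in[-\pi,\pi]$, the characteristic function of $f_j$ satisfies
\[
\rE|\hat f_j(s,t)|^2=\prod_i\Big(1-\rho_j\sin^2\frac{s+tr_i}2\Big)\le\exp\Big(-c\rho_jh\sum_{r\text{ good}}e_r^2\Big),
\]
where $e_r=\max_{d\in\cD}\|s+t(r+d)\|$. Here we used that an integer has at most $|\cD|\le J+2$ representations as $r+d$. Since $0\in\cD$, we have $\|td\|\le2e_r$ for all $d\in\cD$.

First, suppose that $|t|\le\pi/\Lambda$. Taking $d=\Lambda$ gives $\Lambda|t|\le2e_r$, and then $|s|\le e_r+r|t|\le5e_r$. Since $\rho_jh|\cR|\asymp B$, it follows that
\[
\rE|\hat f_j(s,t)|^2\le\exp\big(-cB(s^2+\Lambda^2t^2)\big).
\]
Next, suppose that $|t|>\pi/\Lambda$, and take the largest $d\in\cD$ with $d|t|\le\pi$. Then $1\le d<\Lambda$, and the next element of $\cD$ is at most $2\Lambda^{1/J}d$. Hence $2e_r\ge d|t|\ge\pi/(2\Lambda^{1/J})$, and
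\[
\rE|\hat f_j(s,t)|^2\le\exp(-cBK^{-\eta/4})\le\exp(-cK^{\eta/4}).
\]
We have $|1-e^{\mathrm i(su+tv)}|^2\le Bz^2(s^2+\Lambda^2t^2)$. Both $B$ and $\Lambda$ are bounded by powers of $K$, so Parseval's identity yields
\begin{equation}\label{eq:l2}
\rE\sum_{\mathbb Z^2}(f_j-f_j^{u,v})^2\le CBz^2\Big(\frac1{\Lambda B^2}+\Lambda^2e^{-cK^{\eta/4}}\Big)\le\frac{Cz^2}{\Lambda B}.
\end{equation}

We may assume that $0<z\le1$. Put $R=z^{-1/3}$, and consider the rectangle centered at the mean of $f_j$ with half-sides $2R\sqrt B$ and $2R\Lambda\sqrt B$. The expected number of $j$-coins is $O(B)$ and $r_i\le3\Lambda$. Thus the variances of the two coordinates under $f_j$ have expectations $O(B)$ and $O(\Lambda^2B)$. Since $z\le R$, Chebyshev's inequality shows that $f_j$ and $f_j^{u,v}$ have expected mass $O(R^{-2})$ outside of the rectangle. The rectangle contains $O(R^2\Lambda B)$ lattice points. By Cauchy--Schwarz and \eqref{eq:l2}, the expected distance is at most $C(R^{-2}+Rz)=2Cz^{2/3}$.
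\end{proof}

\noindent\emph{Step 5: Conclusion.}
Given the corpus, the shifts $(u_j,v_j)$ are independent of the testing counts on $\cH$. By convexity of total variation and conditional independence of the $G_j(\cH)$, the distance that we need to bound is at most
\[
o(1)+\sum_{j=2}^{j_0}\rE\,\TV(f_j,f_j^{u_j,v_j}),
\]
where the expectation is restricted to the corpora in Step 4. If $H\nu^j<K^{\eta/2}$, then \eqref{eq:scales} and \eqref{eq:shift} bound the $j$th term by $CK\mu^j\le CK^{-\eta/2}$. Otherwise, Lemma~\ref{lem:smooth}, Jensen's inequality, and \eqref{eq:shift} bound it by a constant times the $2/3$ power of
\[
\frac{\eps^2K\mu^j}{\sqrt{H\nu^j}}=\frac{n_2\eps^2Kb^2}{a\sqrt H}\Big(\frac{\mu}{\sqrt\nu}\Big)^{j-2}.
\]
This tends to $0$ by (C3) and \eqref{eq:scales}. \qed

\subsection{Proofs of the Lower Bounds}

In both proofs, we take $\eta=\delta/2$ and fix $J>24/\eta$. We let $\omega\to\infty$ so slowly that $\omega^2\kappa\to0$ and $\omega\le\log n_2$. Note that $\log n_2=O(\log K)$ in both cases. We use the fact, which follows from Stirling's formula, that $e^{-\lambda}\lambda^r/r!\ge c/\sqrt\lambda$ for $\lambda\ge1$ and integers $r\ge1$ with $|r-\lambda|\le\sqrt\lambda$.

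\begin{proof}[Proof of Theorem \ref{thm:finite}, Part 2]
Here $m=\max\{n_2,n_1^{1/3}\}$. Let
\[
K=\lfloor k/2\rfloor,\qquad b=\frac1{2K},\qquad a=\frac1{\max\{n_2,\omega n_1^{1/3}\}},\qquad\Lambda=\lfloor n_1a\rfloor.
\]
Eventually, $m\le1/a\le\omega m$ and $1\le\Lambda\le k^3$. Let $\cL$ consist of $K$ words of probability $b$. For each $d\in\cD$, put $\lceil1/(\omega a)\rceil$ words of probability $(\Lambda+d)/n_1$ into $\cH$. Then $H\asymp1/(\omega a)=o(k)$ and $\cP(\cH)=O(1/\omega)$. Give the remaining probability to one other word.

Condition (C1) holds because $Kb^2/(Ha^2)\asymp\omega/(ak)\le\omega^2k^{-\delta}$. For (C2), let $\cR$ be the set of integers in $[\Lambda,\Lambda+\sqrt\Lambda]$. For $r\in\cR$, each word of probability $(\Lambda+d)/n_1$ contributes at least $c/\sqrt\Lambda$ at $r+d$. We may thus take
\[
h=\frac{cH}{\sqrt\Lambda}\ge\frac{c}{\omega\sqrt{n_1a^3}}\ge c\sqrt\omega.
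\]

The first quantity in (C3) has order $n_2\eps^2\sqrt{\omega/a}/k\le\omega\kappa\to0$. For the second, note that $\sum_{\cL}\Var(x_\ell)\le n_1$. Hence, the expected number of words in $\cL$ with $|x_\ell-n_1b|>n_1^{1/3}$ is at most $n_1^{1/3}$. It follows that $\rE L\le3n_1^{1/3}+1\le4m$, and the second quantity is $O(\kappa^2)$. Since $\cP(\cL)=1/2$, the result follows from Proposition~\ref{prop:lower} with $2\eps$ in place of $\eps$.
\end{proof}

For the discrete Pareto distribution, we write
\[
\beta=1+\alpha\in(1,2),\qquad m_1=n_1^{1/(\beta+1)},\qquad m_2=n_2^{1/\beta}.
\]
From $p_\ell=\int_\ell^{\ell+1}\alpha x^{-\beta}\,\mathrm dx$, we get $p_\ell\asymp\ell^{-\beta}$, $p_\ell-p_{\ell+1}\asymp\ell^{-\beta-1}$, and $p_{2K}\ge p_{K+1}/4$.

\begin{proof}[Proof of Theorem \ref{thm:pareto}, Part 2]
Here $m=\max\{m_1,m_2\}$. Let $m_*=\max\{\omega m_1,m_2\}\le\omega m$, and set
\[
b=p_{K+1},\qquad a=m_*^{-\beta},\qquad\Lambda=\lfloor n_1a\rfloor,\qquad\cH=\{\ell:\Lambda\le n_1p_\ell\le6\Lambda\}.
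\]
Then $n_2a\le1$ and, eventually, $1\le\Lambda\le K^3$. The words of $\cH$ have ranks of order $m_*=o(K)$, and $H\asymp m_*$. Condition (C1) holds because $\cP(\cL)\to0$, $\cP(\cH)\asymp m_*^{1-\beta}$, and $Kb^2/(Ha^2)\asymp(m_*/K)^{2\beta-1}\le\omega K^{-\delta}$.

For (C2), let $\cR$ be the set of integers in $[\Lambda,2\Lambda]$. Consecutive means $n_1p_\ell$ in this range of ranks differ by $O(\Lambda/m_*)$, and $\Lambda/m_*\le\omega^{-\beta-1}\to0$. Thus, for each integer $r\in[\Lambda,3\Lambda]$, the interval $[r,r+\sqrt r]$ contains at least $c\sqrt r\,m_*/\Lambda$ of the means of words in $\cH$. Each contributes at least $c/\sqrt r$, so we may take $h=cm_*/\Lambda\to\infty$.

The first quantity in (C3) has order $n_2\eps^2K^{1-2\beta}m_*^{\beta-1/2}\le\omega^2\kappa\to0$. For the second, Jensen's inequality gives
\[
\rE L\le1+\rE\max_{\ell\in\cL}x_\ell\le1+\log\sum_{\ell\in\cL}\rE e^{x_\ell}\le1+\log K+2n_1b.
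\]
Since $n_1\le m^{\beta+1}$ and $n_2\le m^\beta$,
\[
(n_2\eps^2b)^2\,\rE L\le C(m/K)^{2\beta}\log K+C\kappa^2(m/K)^{2-\beta}\to0.
\]
Proposition~\ref{prop:lower} now gives the result.
\end{proof}

\subsection{Properties of the Two Statistics}

\begin{lemma}\label{lem:Z}
Let
\[
V=1+\sum_\ell\min\{1,(n_2p_\ell)^2\}\quad\text{and}\quad\Delta=\sum_\ell\frac{n_2^2(p_\ell-q_\ell)^2}{1+n_2(p_\ell+q_\ell)}.
\]
There is an absolute constant $C$ for which the following hold.\\
1. If $\cP=\cQ$, then $\rE Z^2\le CV$.\\
2. If $\cP\ne\cQ$, then $\rP(Z\le\Delta/16)\le C(V/\Delta^2+1/\Delta)$.
\end{lemma}

\begin{proof}
We begin with one word. Let $X$ and $Y$ be independent Poisson variables with means $\lambda=n_2p_\ell/2$ and $\lambda'=n_2q_\ell/2$. Assume that $\sigma=\lambda+\lambda'>0$, and let $d=(\lambda-\lambda')/\sigma$. The function $F(\lambda)=\rE\psi_X$ satisfies $F'(\lambda)=\rE[1/(X+1)]\ge1/(1+\lambda)$ and $\rE[X\psi_X-1_{[X>0]}]=\lambda F(\lambda)$. Hence,
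\begin{equation}\label{eq:meanz}
\rE z(X,Y)=(\lambda-\lambda')\big(F(\lambda)-F(\lambda')\big)\ge\frac{(\lambda-\lambda')^2}{1+\sigma}.
\end{equation}

Suppose that $\sigma d^2\le4$. We claim that $\rE z(X,Y)^2\le C\min\{1,\sigma^2\}$. For $\sigma\le64$, this holds because $z$ vanishes when $X+Y\le1$ and $|z|\le(X+Y)^2+2$. For $\sigma>64$, we have $|\lambda-\lambda'|\le2\sqrt\sigma$ and $\lambda,\lambda'\ge3\sigma/8$. The claim then follows from Cauchy--Schwarz and the bounds
\[
|z|\le2+(X-Y)^2\Big(\frac1{X+1}+\frac1{Y+1}\Big),\qquad\rE(X-Y)^8\le C\sigma^4,\qquad\rE(X+1)^{-4}\le\frac{24}{\lambda^4},
\]
together with the last bound for $Y$. Considering $\lambda'\le3\lambda$ and $\lambda'>3\lambda$ separately and using \eqref{eq:meanz}, we obtain
\[
\Var z\le C\big(\min\{1,\lambda^2\}+\rE z\big).
\]
For such words, set $z_0=z$.

Now suppose that $\sigma d^2>4$. Since $(X-Y)(\psi_X-\psi_Y)\ge(X-Y)^2/(X+Y)$, where $0/0=0$, we have
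\[
z\ge z_0:=2d(X-Y)-d^2(X+Y)-2.
\]
Here $\rE z_0=\sigma d^2-2\ge\sigma d^2/2$ and $\Var z_0\le9\sigma d^2$.

Take independent Poisson counts for all words, and let $Z_0$ be the sum of the variables $z_0$. We have shown that $M_0=\rE Z_0\ge\Delta/8$ and $\Var Z_0\le C(V+M_0)$. When $\cP=\cQ$, we have $Z_0=\sum z$ and $M_0=0$.

The subsample counts in the definition of $Z$ have the law of these Poisson counts, conditioned on both totals being at most $n_2$. This event has probability at least $1/4$ by Markov's inequality. Jensen's inequality therefore gives $\rE Z^2\le4\Var Z_0$ when $\cP=\cQ$, and $\rE(M_0-Z)_+^2\le4\Var Z_0$ in general. Both parts follow, since $Z\le\Delta/16$ implies $M_0-Z\ge M_0/2$.
\end{proof}

For the statistic in \eqref{eq:U}, write $\|v\|_w^2=\sum_\ell w_\ell v_\ell^2$ and $\gamma^2=\sum_\ell w_\ell^2\hat p_\ell^2$.

\begin{lemma}\label{lem:U}
Let $s>0$ be nonrandom, and assume that
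\begin{equation}\label{eq:Ucond}
n_2^2s\to\infty,\qquad\|\hat p-p\|_w^2=o_p(s),\qquad\gamma=o_p(n_2s).
\end{equation}
1. If $\cP=\cQ$, then $\rP(U>s/4)\to0$.\\
2. If $\rP(\|q-p\|_w^2\ge s)\to1$, then $\rP(U>s/4)\to1$.
\end{lemma}

\begin{proof}
Condition on the corpus. Then $U$ is a U-statistic with kernel $(\ell,\ell')\mapsto\langle\mathbf e_\ell-\hat p,\mathbf e_{\ell'}-\hat p\rangle_w$, where $\mathbf e_\ell$ is the $\ell$th unit vector. Its mean is $M=\|q-\hat p\|_w^2$. Let $\tau^2=\sum_\ell w_\ell^2q_\ell^2$, and note that $\tau\le\gamma+\sqrt M$.

In the Hoeffding decomposition of the kernel, the linear part has variance at most $\sum_\ell q_\ell w_\ell^2(q_\ell-\hat p_\ell)^2\le\tau M$. The degenerate part coincides with that of the kernel $w_\ell1_{[\ell=\ell']}$, so its variance is at most $\tau^2$. Thus
\[
\Var(U\mid\text{corpus})\le\frac{4\tau M}{n_2}+\frac{4\tau^2}{n_2^2}.
\]
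In the first part, $M=o_p(s)$ and $\tau=o_p(n_2s)$, so $U=o_p(s)$. In the second, $M\ge s/2$ with probability tending to $1$. Hence $\tau=o_p(n_2M)$, and $U/M\to1$ in probability.
\end{proof}

\begin{lemma}\label{lem:ties}
Write $n=n_1$.\\
1. For every $\cP$, we have $\rE\Gamma\le2n^{-1/3}$.\\
2. For the discrete Pareto distribution with $\alpha\in(0,1)$,
\[
\Gamma=O_p(m_1^{1-2\beta})\quad\text{and}\quad\sum_{\ell\text{ tied}}(\hat p_\ell-p_\ell)^2=O_p(m_1^{1-\beta}/n).
\]
3. For the same distribution, if $1\le t\le n^{1/\beta}$ and $b=t^{-\beta}$, then
\[
\sum_\ell\min\{b,\hat p_\ell\}^2=O_p(t^{1-2\beta})\quad\text{and}\quad\sum_\ell\frac{b(\hat p_\ell-p_\ell)^2}{b+\hat p_\ell}=O_p(t^{1-\beta}/n).
\]
\end{lemma}

\begin{proof}
Let a subscript on $\rP$ indicate the size of the corpus. For $\ell\ne\ell'$ and $r\ge1$, the multinomial formula gives
\begin{equation}\label{eq:tie}
r^2\,\rP_n(x_\ell=x_{\ell'}=r)=n(n-1)p_\ell p_{\ell'}\,\rP_{n-2}(x_\ell=x_{\ell'}=r-1).
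\end{equation}
Let $d=(p_\ell-p_{\ell'})/(p_\ell+p_{\ell'})$. Given that $x_\ell+x_{\ell'}=2j$, the two counts are equal with probability
\begin{equation}\label{eq:central}
\binom{2j}j4^{-j}(1-d^2)^j\le\frac{(1-d^2)^j}{\sqrt{j+1}}.
\end{equation}
Words with $x_\ell\le n^{2/3}$ contribute at most $n^{-1/3}$ to $\Gamma$. Summing \eqref{eq:tie} over $r>n^{2/3}$ and using \eqref{eq:central}, we find that the expected contribution of the others is at most $n^{-1/3}\sum_{\ell\ne\ell'}p_\ell p_{\ell'}$. This proves the first part.

For the second part, the words with $\ell>m_1$ are handled by $\rE(\hat p_\ell-p_\ell)^2\le p_\ell/n$. Let $\ell\le m_1$ and $\ell'=\ell+i$ with $i\ge1$. Since $p_{\ell'}/p_\ell\le(\ell+1)/(\ell+1+i)$, we have $d\ge c\min\{1,i/\ell\}$. Let $S$ be $\mathrm{Bin}(n-2,p_\ell+p_{\ell'})$. By \eqref{eq:central} and Cauchy--Schwarz,
\[
\rP_{n-2}(x_\ell=x_{\ell'})\le\Big(\rE\frac2{S+1}\ \rE(1-d^2)^S\Big)^{1/2}\le\frac C{\sqrt{np_\ell}}\exp\big(-cnp_\ell\min\{1,i/\ell\}^2\big).
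\]
Multiply by $p_{\ell'}$ and sum over $i$. The terms with $i\le\ell$ give at most $C\ell/n$, by comparison with a Gaussian integral. So do the terms with $i>\ell$, because $\sum_{\ell'>2\ell}p_{\ell'}\le C\ell p_\ell$. By \eqref{eq:tie} and symmetry in $\ell$ and $\ell'$,
\[
\rE\sum_{\ell\le m_1,\ \ell\text{ tied}}\hat p_\ell^2\le\frac Cn\sum_{\ell\le m_1}\ell p_\ell\le\frac{Cm_1^{2-\beta}}n=Cm_1^{1-2\beta}.
\]
This gives the bound on $\Gamma$. Next, let $W$ be the sum of $(\hat p_\ell-p_\ell)^2$ over tied $\ell\le m_1$, and let $\Xi=\sum_{\ell\le m_1}(\hat p_\ell-p_\ell)^4/p_\ell^2$. The binomial fourth moment gives $\rE\Xi\le Cm_1/n^2$. By Cauchy--Schwarz and the triangle inequality, $W\le\sqrt\Xi\,(\sqrt\Gamma+\sqrt W)$. Hence $W\le2\sqrt{\Gamma\Xi}+\Xi=O_p(m_1^{1-\beta}/n)$.

In the third part, the first sum is at most $tb^2+b\sum_{\ell>t}\hat p_\ell$, which has mean $O(t^{1-2\beta})$. In the second sum, the terms with $\ell>t$ have total mean at most $\sum_{\ell>t}p_\ell/n$. For $\ell\le t$, we use $b\ge1/n$ and $\rE[1/(x_\ell+1)]\le1/(np_\ell)$ to get
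\[
\rE\frac{b(\hat p_\ell-p_\ell)^2}{b+\hat p_\ell}\le\frac bn\,\rE\frac{(x_\ell-np_\ell)^2}{x_\ell+1}\le\frac bn\Big(1+\frac1{np_\ell}\Big)\le\frac{Cb}n.
\]
Summing over $\ell\le t$ completes the proof.
\end{proof}

\subsection{Proofs of the Upper Bounds}

The arguments below apply along any sequence of null or alternative distributions, and so they bound the risk. By Lemma~\ref{lem:Z}, rejecting when $Z>\Delta_0/16$ has risk tending to $0$ if $\Delta\ge\Delta_0$ on all alternatives and $\Delta_0/\sqrt V\to\infty$ uniformly. For $U$, if $w_\ell\ge b/(b+\hat p_\ell)$ for all $\ell$, then Cauchy--Schwarz gives, for any finite set of words $\mathcal B$,
\begin{equation}\label{eq:signal}
\|q-p\|_w^2\ge\frac{\big(\sum_{\mathcal B}|q_\ell-p_\ell|\big)^2}{|\mathcal B|+b^{-1}\sum_{\mathcal B}\hat p_\ell}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:finite}, Part 1]
First, suppose that $n_1\le n_2^3$, so that $m=\min\{k,n_2\}$. Then $V\le2m$, and by Cauchy--Schwarz we may take $\Delta_0=n_2^2\eps^2/(k+2n_2)$. Since $\Delta_0/\sqrt m\ge\kappa/3$, the Harmonic statistic gives the result.

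Now suppose that $n_1>n_2^3$, so that $m=\min\{k,n_1^{1/3}\}$. Use the Tie statistic with $b=1/k$, and let $s=\eps^2/(2k)$. By \eqref{eq:signal} with $\mathcal B=\cA$, every alternative has $\|q-p\|_w^2\ge s$. We have $n_2^2s\ge\kappa^2/2\to\infty$ and $\rE\|\hat p-p\|_w^2\le1/n_1\le1/n_2^2=o(s)$. By Lemma~\ref{lem:ties}, $\gamma^2\le\Gamma+1/k=O_p(1/m)$, while $n_2s=\kappa/(2\sqrt m)$. Thus \eqref{eq:Ucond} holds, and Lemma~\ref{lem:U} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pareto}, Parts 1 and 3]
By assumption, $m_2\le K$. If $m_1\le m_2$, then $m=m_2$ and $V=O(m)$. By Cauchy--Schwarz, we may take
\[
\Delta_0=\frac{(n_2\eps\cP(\cL))^2}{K+2n_2\cP(\cL)}\asymp n_2^2\eps^2K^{1-2\beta}=\kappa\sqrt m.
\]
The Harmonic statistic then gives Part 1 in this case.

For the remaining claims, let
\[
s=\frac{(\eps\cP(\cL))^2}{K+2K^\beta\cP(\cL)}\asymp\eps^2K^{1-2\beta}.
\]
The assumptions of either part imply that $n_2\eps^2K^{1/2-\beta}\to\infty$. Hence $n_2^2s\to\infty$ and $n_1\cP(\cL)\to\infty$. In particular, $\sum_{\cL}\hat p_\ell\le2\cP(\cL)$ with probability tending to $1$. On this event, \eqref{eq:signal} gives $\|q-p\|_w^2\ge s$ for every alternative, provided that $b\ge K^{-\beta}$. It remains to check the last two conditions in \eqref{eq:Ucond}.

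For Part 1 with $m_1>m_2$, we have $m=\min\{K,m_1\}$ and $n_2s\asymp\kappa m^{1/2-\beta}$. Use the Tie statistic with $b=m^{-\beta}$. Parts 2 and 3 of Lemma~\ref{lem:ties} give
\[
\gamma^2=O_p(m^{1-2\beta})\quad\text{and}\quad\|\hat p-p\|_w^2=O_p(m^{1-\beta}/n_1).
\]
Both conditions follow, since $\kappa\to\infty$ and $n_2\sqrt m\le m_1^{\beta+1/2}\le n_1$.

For Part 3, use \eqref{eq:U} with $w_\ell=b/(b+\hat p_\ell)$ for every word, where $b=K^{-\beta}$. This statistic is a function of the joint counts. Part 3 of Lemma~\ref{lem:ties} with $t=K$ gives $\gamma^2=O_p(K^{1-2\beta})$ and $\|\hat p-p\|_w^2=O_p(K^{1-\beta}/n_1)$. The two conditions now follow from the two assumptions of Part 3.
\end{proof}

\end{document}
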